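# Instance-optimal recovery of a connected community in linear time

Claude

*Autonomous unpublished manuscript*

## Abstract

A connected set of $k$ nodes is hidden in a network, and every node emits a noisy signal of its membership. Chiang, Lam, Liu and Poor (2013) showed that in homogeneous networks, under a restriction on the noise, a Steiner-tree algorithm finds most of this set within an output of $1.55k$ nodes. We give a single linear-time ranking of the nodes that is nearly optimal for every output size of at least $k$, every constant noise level, and every individual community. Up to $\varepsilon k$ missed nodes and an $\varepsilon$ change in the noise, it matches any detector that has unlimited time and is told the approximate shape of the community. No constant factor is lost. The result covers sparse Erdős–Rényi graphs and small worlds, for a polynomial range of $k$, and planar graphs of bounded degree. Given an arbitrarily small constant fraction of labelled nodes, it extends to any real-valued signals.

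## 1 Introduction

We study how to find a connected set $S$ of $k$ nodes, the *community*, in a known graph $G=(V,E)$ with $n$ nodes. Each node reports a random signal that tends to be larger on $S$. The community might be a group of acquainted users who share a behavior, or a pathway in a protein interaction network.

In the model of Chiang et al. (2013), a member's signal is uniform on $[1-\gamma,2-\gamma]$ and a non-member's is uniform on $[0,1]$. We call $\gamma$ the *overlap*. If the graph is ignored and $k=o(n)$, an output of size $O(k)$ must miss about $\gamma k$ members. Their main theorem concerns homogeneous generative models, among them Kleinberg's small world. It shows that an approximate Steiner tree of at most $1.55k$ nodes misses at most $\lambda\gamma k$ members. The analysis requires $\gamma^{\lambda\gamma}$ to lie below a constant of the model.

This gives one point of the tradeoff between output size and misses, and the same guarantee for all communities. But communities differ. Connectivity may reveal an ambiguous node in the middle of a path, while it cannot force an ambiguous leaf. Worst-case optimality therefore says little about the community at hand.

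**Our contribution.**

1. We give a detector that is *instance-optimal* (Theorem 3.1). On each community $S$, it competes with the best detector designed only for communities that look like $S$. In particular it attains the worst-case optimal tradeoff, to the same accuracy. It uses neither $k$ nor $\gamma$.
2. The theorem applies to every community with $\ln n\le k\le\theta n$ in sparse Erdős–Rényi graphs and in small worlds of exponent below 2. At exponent 2 it applies for $\ln n\le k\le n^\theta$ (Corollary 3.2). Here $\theta>0$ depends on the model and the accuracy.
3. In these models, for all $k\ge\ln n$ and small $\gamma$, the same detector misses at most $\varepsilon k$ members with an output of $(1+O(\gamma))k$ nodes (Proposition 3.5). On general bounded-degree graphs, no detector is instance-optimal (Proposition 3.6).

**Related work.** Testing for an anomalous cluster was studied by Arias-Castro et al. (2011) and Qian and Saligrama (2014). Arias-Castro and Grimmett (2013) use percolation clusters for this purpose, and our proof of Proposition 3.5 uses them too. Estimation under graph structure was studied by Hegde et al. (2015), Chitra et al. (2021) and Yu et al. (2021). These works concern thresholds, rates or the bias of particular estimators. We know of no earlier instance-optimal detector for connected communities.

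Our algorithm is a graph version of the discrete universal denoiser of Weissman et al. (2005), which descends from Robbins (1951). Proposition 3.3, which says that it competes with local rules, adapts their argument. The main new step is the converse, Proposition 3.4, which says that non-local detectors do no better.

The closest earlier converse is due to El Alaoui and Montanari (2019). They prove that local algorithms are Bayes-optimal on amenable graphs with independent random labels, for almost every rate of revealed labels. Our labels are adversarial, may have vanishing density, and must form a connected set. Our random networks are also not amenable. Two tools are borrowed: the local partition in Appendix C is a variant of that of Hassidim et al. (2009), and Lemma C.2 uses the entropy-derivative argument found in Montanari (2008) and El Alaoui and Montanari (2019).

**Organization.** Section 2 sets up the problem. Section 3 presents the detector and its guarantees. Section 4 treats unbounded signals. The network models and the longer proofs are in the appendices.

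## 2 Preliminaries

A *community* is a set of $k$ nodes that induces a connected subgraph. We write $N_j(A)$ for the set of nodes within distance $j$ of $A$ in $G$.

A signal above $1$ proves membership, and a signal below $1-\gamma$ disproves it. Given which of the three ranges a signal lies in, its value carries no further information. So we may assume that each node independently receives a *label*. The label is *ambiguous* with probability $\gamma$. Otherwise it is *high* for a member and *low* for a non-member.

We also allow each node an independent *side signal* in a fixed finite alphabet $\Sigma$, with law $P_1$ on $S$ and $P_0$ off $S$. The model of Chiang et al. is the case $|\Sigma|=1$. The labels and side signals together form the *observation*.

A *detector with budget $m$* is a randomized map $\mathcal A$ from the observation to a set $\hat S$ with $|\hat S|\le m$. For a family $\mathcal C$ of communities, put

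$$\mathrm{miss}_\gamma(\mathcal A,S)=\mathrm E|S\setminus\hat S|,\qquad \mathrm{opt}_\gamma(\mathcal C,m)=\inf_{\mathcal A}\max_{S\in\mathcal C}\mathrm{miss}_\gamma(\mathcal A,S).$$

The infimum is over all detectors with budget $m$. They may depend on $G,\mathcal C,\gamma,P_0,P_1$ and take unlimited time. Since a detector can discard labels, $\mathrm{opt}_\gamma$ is nondecreasing in $\gamma$.

**Definition 2.1** (Twins). Let $r=\lceil1/\varepsilon\rceil$. A community $S'$ is an *$\varepsilon$-twin* of $S$ if there are $T\subseteq S$ and $T'\subseteq S'$ with $|T|\ge(1-\varepsilon)k$, and an isomorphism from $G[N_r(T)]$ to $G[N_r(T')]$ that maps $T$ onto $T'$. The family of $\varepsilon$-twins of $S$ is $\mathcal T_\varepsilon(S)$.

A detector designed for $\mathcal T_\varepsilon(S)$ thus knows the shape of all but $\varepsilon k$ nodes of $S$, together with their surroundings.

**Definition 2.2** (Homogeneous). $G$ is *$(C,k)$-homogeneous* if every connected set $U$ with $|U|\ge k$ satisfies
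$$\sum_{v\in U}\deg(v)\ln(e\deg(v))\le C|U|.$$

This degree condition takes the place of the subgraph counts used by Chiang et al. It implies $|N_j(S)|\le(C+1)^jk$ for every community $S$.

**Definition 2.3** (Splittable). A graph is *$(b,L)$-splittable* if deleting at most $b$ edges leaves components of at most $L$ nodes.

This is the usual notion of hyperfiniteness. We need it only near the community, so the network as a whole may be an expander.

## 3 An instance-optimal detector for homogeneous networks

### 3.1 The algorithm

The algorithm **Rank** has integer parameters $D\ge2$ and $R$.

- *Step 1.* Call a node of degree above $D$ a *hub*. Delete all edges at hubs, and *flag* both ends of each deleted edge. Call the resulting graph $G_D$.
- *Step 2.* Take the ball of radius $R$ around $v$ in $G_D$, rooted at $v$ and marked with all flags, all side signals, and all labels except that of $v$. Its isomorphism class is the *context* of $v$. A context is *active* if it shows a high label.
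- *Step 3.* For each active context $c$, let $h_c$ and $l_c$ be the numbers of high and low nodes with context $c$. The *score* of $c$ is $h_c/(h_c+l_c)$, with $0/0=0$.
- *Step 4.* List the high nodes. Then list the ambiguous nodes with active contexts by decreasing score, breaking ties uniformly at random.

The detector $\mathbf{Rank}_m$ outputs the first $m$ nodes of the list, or the whole list if it is shorter.

The number of possible contexts is a constant, and at most $D^{R+1}k$ nodes have an active context. After one pass to find the high nodes, the algorithm therefore takes $O(k)$ time.

### 3.2 Main result

**Theorem 3.1.** *For every $C\ge1$ and $\varepsilon\in(0,1)$ there are integers $\rho,D$ and a number $\beta>0$, and for every $L$ there are integers $R,k_0$, with the following property. Let $k\ge k_0$ and let $G$ be $(C,k)$-homogeneous. Let $S$ be a community such that $G[N_{2\rho}(S)]$ is $(\beta k,L)$-splittable. Then for every $\gamma\in[0,1-\varepsilon]$ and every integer $m\ge k$,*

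$$\mathrm{miss}_\gamma(\mathbf{Rank}_m,S)\le\mathrm{opt}_{\gamma+\varepsilon}(\mathcal T_\varepsilon(S),m)+\varepsilon k.\tag{1}$$

Replacing $\mathcal T_\varepsilon(S)$ by the family of all communities can only increase the right side. So (1) includes worst-case optimality.

For most overlaps, the shift from $\gamma$ to $\gamma+\varepsilon$ can be removed. By monotonicity, $\int_0^{1-\varepsilon}(\mathrm{opt}_{\gamma+\varepsilon}-\mathrm{opt}_\gamma)\,d\gamma\le\varepsilon k$. Hence, for each $S$ and $m$, the right side of (1) is at most $\mathrm{opt}_\gamma+2\sqrt\varepsilon\,k$ outside a set of $\gamma$ of measure at most $\sqrt\varepsilon$.

**Corollary 3.2.** *Fix $\varepsilon$ and one of the models below. There are $\theta>0$, $D$ and $R$ such that, with probability $1-O(1/n)$ over the network, (1) holds simultaneously for all $\gamma\le1-\varepsilon$, all $m\ge k$, and all communities in the stated range:*

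1. *$G(n,d/n)$, or a small world of exponent $s\in[0,2)$, with $\ln n\le k\le\theta n$;*
2. *a small world of exponent $2$, with $\ln n\le k\le n^\theta$;*
3. *any planar graph with a fixed degree bound, with $k\ge\ln n$.*

The proof is in Appendix D.

### 3.3 Analysis

Fix $G$, $S$ and $\gamma$. Let $a_c$ and $b_c$ be the expected numbers of members and non-members with context $c$. For $t\in[0,1]$, define

$$\Psi(t)=(1-t)(1-\gamma)k+\gamma\sum_{c\text{ active}}\big((1-t)a_c-tb_c\big)_+,\qquad \Phi(m)=\min_{t\in[0,1]}\big(tm+\Psi(t)\big).$$

Call a randomized procedure a *local rule* if, given the observation, it selects each ambiguous node of context $c$ with some probability $f(c)$, where $f=0$ on inactive contexts. The function $f$ may be tailored to $S$. Call $|\hat S\cap S|-t|\hat S|$ the *profit*. Every local rule satisfies

$$\mathrm E\big[|\hat S\cap S|-t|\hat S|\big]\le\Psi(t).\tag{2}$$

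Indeed, the unambiguous nodes contribute at most $(1-t)(1-\gamma)k$. The context of a node is independent of whether that node is ambiguous, so the ambiguous nodes contribute $\gamma\sum_cf(c)((1-t)a_c-tb_c)$.

By (2), a local rule of expected output size at most $m$ finds at most $\Phi(m)$ members in expectation. We show that **Rank** attains this value, and that no detector can substantially exceed it on all twins. In these statements and their proofs, $O(\cdot)$ hides constants depending only on $C,\varepsilon,L,D,R,|\Sigma|$.

**Proposition 3.3.** *On every graph, for $\gamma\le1-\varepsilon$ and $m\ge k$,*
$$\mathrm{miss}_\gamma(\mathbf{Rank}_m,S)\le k-\Phi(m)+O(\sqrt k).$$

**Proposition 3.4.** *The constants in Theorem 3.1 can be chosen so that, under its hypotheses,*
$$\mathrm{opt}_{\gamma+\varepsilon}(\mathcal T_\varepsilon(S),m)\ge k-\Phi(m)-\varepsilon k/2.$$

Theorem 3.1 follows by taking $k_0$ large. The two propositions are proved in Appendices B and C.

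For Proposition 3.4 we build a hard random twin. We cut a region around $S$ into small pieces and redraw the community independently on each piece. Two difficulties arise.

First, the region may give $S$ away. In a regular tree, for instance, $N_j(S)$ determines the outermost nodes of $S$. We therefore grow the region from a sparse sample of $S$, which a local rule can generate for itself.

Second, the redrawn set need not be connected, and repairing it leaks information. We show that the leak is worth little more than a small decrease in the overlap.

### 3.4 Networks that cannot be split

Without splittability the same detector still has the following guarantee.

**Proposition 3.5.** *Take the constants of Theorem 3.1, for any $L$. Let $G$ be $(C,k)$-homogeneous with $k\ge k_0$. If $\gamma\le1-\varepsilon$, $C\gamma<1$ and $m\ge k/(1-C\gamma)$, then $\mathrm{miss}_\gamma(\mathbf{Rank}_m,S)\le\varepsilon k$ for every community $S$.*

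By Lemma D.1, this applies to Erdős–Rényi graphs and small worlds for all $k\ge\ln n$. For $\gamma\le1/(3C)$, a budget of $\lceil1.5k\rceil$ suffices for any fixed $\varepsilon$, including $\varepsilon=\lambda\gamma$.

Instance optimality, however, needs more than homogeneity.

**Proposition 3.6.** *There are a constant $\varepsilon_0>0$ and a family of bounded-degree graphs with $k\to\infty$ such that, for $\gamma=1/2$, $m=k$ and $\varepsilon\le\varepsilon_0$, every detector used in place of $\mathbf{Rank}_m$ violates (1) on some community.*

The proofs are in Appendices E and F.

## 4 Signals with unbounded support

**Proposition 4.1.** *Let $P_0,P_1$ be any laws on $\mathbb R$. Theorem 3.1 remains true if **Rank** rounds the side signals to a suitable finite partition of $\mathbb R$, while the competing detectors see them exactly. The partition and $k_0$ depend only on $C,\varepsilon,L,P_0,P_1$.*

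For example, take $P_0=N(0,1)$, $P_1=N(\mu,1)$ and $\gamma=1-\varepsilon$. The competitor in (1) then has no labels and faces the Gaussian problem of Chiang et al. So for every fixed $\mu>0$, labels on an $\varepsilon$ fraction of the nodes let **Rank** match the best detector for that problem, up to $\varepsilon k$ misses. The proof is in Appendix G.

## 5 Conclusion

In the networks of Corollary 3.2, neither unlimited computation nor advance knowledge of the community's shape gives a real advantage over counting contexts. Our constants grow very quickly with $1/\varepsilon$, and we have not optimized them. We leave open whether the optimal tradeoff can be attained efficiently in the exponent-2 small world for all polynomial $k$, and whether the labels in Proposition 4.1 can be dispensed with.

## A Definitions of the network models

In $G(n,d/n)$, each pair of nodes is joined independently with probability $d/n$, where $d$ is a constant.

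A *small world of exponent $s\in[0,2]$* (Kleinberg, 2000) starts from the $\sqrt n\times\sqrt n$ grid. Each pair at grid distance $j>1$ is joined independently with probability $q^{-1}j^{-s}$. Here $q=\Theta(n^{1-s/2})$ for $s<2$ and $q=\Theta(\log n)$ for $s=2$, so expected degrees are bounded. Chiang et al. use $s=2$.

## B Proof of Proposition 3.3

We use a simple fact twice.

**Fact B.1.** *Let $F$ be a sum of $O(k)$ variables $F_v\in[0,1]$ indexed by distinct nodes. Suppose the nodes carry independent random variables, and $F_v$ depends only on those within $G_D$-distance $O(1)$ of $v$. Then $\mathrm E|F-\mathrm EF|=O(\sqrt k)$.*

Indeed, each $F_v$ is independent of all but $O(1)$ of the others, so $\mathrm{Var}\,F=O(k)$.

Let $h$ be the number of high nodes. Let $x_c$ and $y_c$ count the ambiguous members and ambiguous non-members with context $c$. Put $g=\gamma/(1-\gamma)\le1/\varepsilon$. Both $x_c$ and $gh_c$ have mean $\gamma a_c$, and both $y_c$ and $gl_c$ have mean $\gamma b_c$. With sums running over active contexts, define

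$$\mathrm{Err}=|h-(1-\gamma)k|+\sum_c\big(|x_c-\gamma a_c|+|y_c-\gamma b_c|+2|gh_c-\gamma a_c|+2|gl_c-\gamma b_c|\big).$$

By Fact B.1, $\mathrm E[\mathrm{Err}]=O(\sqrt k)$.

Condition on the observation. Since $m\ge k$, all high nodes are output. The ambiguous nodes of context $c$ are output with a common probability $f_c$. There is a cutoff $t\in[0,1]$ such that $f_c=1$ for scores above $t$, $f_c=0$ for scores below $t$, and either $|\hat S|=m$ or $t=0$. For contexts with no ambiguous node, define $f_c$ consistently with this cutoff.

The conditional expectation of $|\hat S\cap S|$ is then

$$tm+(1-t)h+\sum_cf_c\big((1-t)x_c-ty_c\big).$$

Replace $(x_c,y_c)$ by $(gh_c,gl_c)$. By the definition of the score, the $c$-th term becomes $((1-t)gh_c-tgl_c)_+$. Next replace $(gh_c,gl_c)$ by $(\gamma a_c,\gamma b_c)$, and $h$ by $(1-\gamma)k$. The result is $tm+\Psi(t)\ge\Phi(m)$, and the total change is at most $\mathrm{Err}$. Taking expectations completes the proof. □

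## C Proof of Proposition 3.4

Put $\eta=\varepsilon/2$. For an integer $\rho$, define

$$\sigma=(1-\eta)^{\rho/2},\qquad\zeta=40\rho\sigma,\qquad\Lambda=(C+1)^{2\rho},\qquad\kappa=\zeta\ln(2e\Lambda/\zeta).$$

As $\rho\to\infty$, each of $\sigma,\zeta,\kappa$ tends to $0$. Fix $\rho\ge r+1$ with

$$\zeta+4\sigma+2\sqrt{\kappa/\eta}\le\varepsilon/2.\tag{3}$$

Write $N=N_{2\rho}(S)$. This set is connected, and $k\le|N|\le\Lambda k$. We assume $k>\max(L,\rho)$.

**Lemma C.1.** *There is $D=D(C,\varepsilon)$ such that at most $\sigma^2k$ members have a hub within distance $\rho$.*

*Proof.* For $B\subseteq N$ and $x\ge1$, homogeneity applied to $N$ gives
$$|N_1(B)|\le(1+x)|B|+\frac{C\Lambda k}{\ln(ex)}.$$
So $|N_1(B)|/k\le F(|B|/k)$, where $F(y)=\inf_{x\ge1}\{(1+x)y+C\Lambda/\ln(ex)\}$. The function $F$ is nondecreasing and tends to $0$ as $y\to0$.

Let $B_0$ be the set of hubs in $N_\rho(S)$. Then $|B_0|\le C\Lambda k/D$ and $N_\rho(B_0)\subseteq N$. Applying the bound $\rho$ times gives $|N_\rho(B_0)|\le\sigma^2k$ for large $D$. □

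Fix this $D$. Choose $\delta>0$ with $D^{\rho+1}(3+2\Lambda)\delta\le\sigma^2$, and set $\beta=\delta^2$.

### C.1 Seeds and pieces

Make each member a *seed* independently with probability $\eta$. Let $U\subseteq N$ be the set of nodes within $G_D$-distance $2\rho$ of a seed.

We cut $U$ into *pieces* in rounds. Let $A$ be the set of unassigned nodes, initially $U$. A *candidate* is a nonempty set $P\subseteq A$ that has at most $L$ nodes, is connected in $G_D$, and sends at most $\delta|P|$ edges of $G_D$ to $A\setminus P$.

Let $Q=Q(D,L)\ge2$ bound the number of connected sets of at most $L$ nodes in $G_D$ that meet any given such set. In each round, every candidate is activated independently with probability $1/Q$. An activated candidate that meets no other activated candidate becomes a piece.

At all times, all but $2\delta k$ nodes of $A$ lie in a candidate. To see this, remove from $G_D[A]$ the at most $\beta k$ edges that split $G[N]$. The resulting components have at most $L$ nodes. A component $P$ that is not a candidate is incident to more than $\delta|P|$ removed edges. Such components therefore hold at most $2\beta k/\delta=2\delta k$ nodes.

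A candidate becomes a piece with probability at least $Q^{-1}(1-1/Q)^{Q-1}\ge1/(eQ)$. If $A_i$ is the unassigned set after $i$ rounds, it follows that
$$\mathrm E|A_{i+1}|-2\delta k\le\Big(1-\frac1{eQ}\Big)\big(\mathrm E|A_i|-2\delta k\big).$$
We stop after a constant number $I$ of rounds, chosen so that $\mathrm E|A_I|\le3\delta k$.

At most $\delta|U|$ edges of $G_D[U]$ leave a piece. This follows by charging each such edge to an earliest piece containing one of its ends.

Call a member $v$ *covered* if $N_\rho(v)$ contains a seed and lies inside one piece. An uncovered member falls into one of three cases.

- $N_\rho(v)$ contains a hub. By Lemma C.1, this holds for at most $\sigma^2k$ members.
- $N_\rho(v)$ contains no seed. It contains at least $\rho$ members, so this has probability at most $(1-\eta)^\rho=\sigma^2$.
- Neither holds. Then $N_\rho(v)$ is a ball of $G_D$ contained in $U$. It must contain an unassigned node or an end of an edge of $G_D[U]$ that leaves a piece. The expected number of such $v$ is at most $D^{\rho+1}(3\delta k+2\delta\Lambda k)\le\sigma^2k$.

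Hence
$$\mathrm E[\text{number of uncovered members}]\le3\sigma^2k.\tag{4}$$

### C.2 Redrawing the community

A node of a piece $P$ is a *border node* if it has a $G$-neighbor outside $P$. Equivalently, it is flagged or has a $G_D$-neighbor outside $P$. The *type* of $P$ is the isomorphism class of $G[P]=G_D[P]$ with seeds and border nodes marked. There are $O(1)$ types.

Fix a representative $F_\tau$ of each type $\tau$. For each piece $P$ of type $\tau$, choose a uniformly random mark-preserving isomorphism $\varphi_P:P\to F_\tau$. The seeds, the pieces and these maps form the *layout* $\Omega$.

The *pattern* of a set $B$ on $P$ is $\varphi_P(B\cap P)$. Let $n_\tau$ count the pieces of type $\tau$, and let $n_{\tau,x}(B)$ count those on which $B$ has pattern $x$. For types with $\mathrm En_\tau>0$, define the deterministic distribution
$$q_\tau(x)=\frac{\mathrm E\,n_{\tau,x}(S)}{\mathrm E\,n_\tau}.$$

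Given $\Omega$, draw a random set $X$ as follows. Its patterns on different pieces are independent, with law $q_\tau$ on a piece of type $\tau$. It has no nodes outside the pieces. Then

$$\mathrm E\,n_{\tau,x}(X)=\mathrm E\,n_{\tau,x}(S)\quad\text{for all }\tau,x.\tag{5}$$

In particular $\mathrm E|X|\le k$. Every pattern in the support of $q_\tau$ contains the marked seeds, so $X$ contains every seed that lies in a piece.

Each count in (5) is a sum over $v\in N$ of $1/|F_\tau|$ times an indicator concerning the piece of $v$. Attach the coins of each possible piece to one of its nodes. The indicator then depends only on coins within bounded $G_D$-distance of $v$. By Fact B.1 and (5),
$$\mathrm E\sum_{\tau,x}|n_{\tau,x}(X)-n_{\tau,x}(S)|=O(\sqrt k).$$

Let $\mathcal G$ be the intersection of two events:

- *Event 1:* at most $\sigma k$ members are uncovered.
- *Event 2:* $L\sum_{\tau,x}|n_{\tau,x}(X)-n_{\tau,x}(S)|\le\sigma k$.

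By (4) and Markov's inequality, $\Pr[\mathcal G]\ge1-4\sigma$ for large $k$.

### C.3 Repairing the redrawn set

We show that on $\mathcal G$ there is a twin $S'\in\mathcal T_\varepsilon(S)$ with

$$S'\subseteq N,\qquad|S'\triangle X|\le\zeta k.\tag{6}$$

For each $(\tau,x)$, pair as many as possible of the *source* pieces counted by $n_{\tau,x}(S)$ with distinct *target* pieces counted by $n_{\tau,x}(X)$. The unpaired source pieces hold at most $\sigma k$ nodes, and so do the unpaired target pieces.

The maps $\varphi_{P'}^{-1}\varphi_P$, over all pairs $(P,P')$, combine into an injection $\psi$. It is a mark-preserving isomorphism on each paired source piece, and it sends $S\cap P$ onto $X\cap P'$. Thus $(1-2\sigma)k\le|X|\le(1+\sigma)k$.

*Connectivity.* Since $S$ is connected and $k>L$, every component of $G[S\cap P]$ contains a border node of $P$. That node is an uncovered member. So the paired target pieces contribute at most $\sigma k$ components to $G[X]$, and the unpaired ones contribute at most $\sigma k$. If $B$ is the set of uncovered members, then $G[X\cup B]$ has at most $3\sigma k$ components.

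Every covered member is within distance $\rho$ of a seed in $X$. Hence every node of $N$ is within distance $3\rho$ of $X\cup B$ in $G[N]$.

Start from $X\cup B$. While the current set is disconnected, assign each node of $N$ to a nearest component in $G[N]$. Some edge of the connected graph $G[N]$ has its ends assigned to different components, and these can be merged by adding at most $6\rho$ nodes. We reach a connected set after adding at most $\sigma k+18\rho\sigma k\le19\rho\sigma k$ nodes to $X$.

*Size.* This set's size differs from $k$ by at most $20\rho\sigma k$. Make it exactly $k$ by repeatedly deleting a leaf of a spanning tree, or by repeatedly adding a neighbor in $N$. The result is a community $S'$ satisfying (6).

*Shape.* Let $T$ consist of the covered members $v$ that lie in paired source pieces and have $\psi(v)\in S'$. Then $|T|\ge(1-2\sigma-\zeta)k\ge(1-\varepsilon)k$.

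Since $\rho\ge r+1$, every $u\in N_r(T)$ is a non-border node of a paired source piece. So $\psi$ maps the $G$-neighbors of $u$ bijectively onto those of $\psi(u)$. It follows that $\psi$ is an isomorphism from $G[N_r(T)]$ to $G[N_r(\psi(T))]$. Thus $S'$ is an $\varepsilon$-twin of $S$.

Fix $S'$ as a function of $(\Omega,X)$. Record the repair as $J=(S'\setminus X,\ X\setminus S')$ on $\mathcal G$, and put $J=(\emptyset,\emptyset)$ otherwise. By (6), $J$ takes at most
$$\sum_{j\le\zeta k}\binom{|N|}{j}2^j\le(2e\Lambda/\zeta)^{\zeta k}$$
values. Its entropy in nats therefore satisfies $H(J)\le\kappa k$.

### C.4 The best rule for the redrawn set is local

Fix $t\in[0,1]$. Let $Y^z$ be an observation of $X$ with overlap $z$. Let $\Pi(z)$ be the largest value of $\mathrm E[|\hat S\cap X|-t|\hat S|]$ over all procedures that see $(\Omega,Y^z)$, with no limit on $|\hat S|$. We claim that for a suitable $R$,

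$$\Pi(\gamma+\eta)\le\Psi(t).\tag{7}$$

An optimal procedure selects the nodes whose posterior probability of lying in $X$ exceeds $t$. Given $\Omega$, the pieces are independent. On a piece $P$ of type $\tau$, this procedure therefore applies a fixed map $g_\tau$ to the observation on $P$, read through $\varphi_P$. It selects nothing outside the pieces.

Let $w_\tau(x)$ be the expected profit of $g_\tau$ on pattern $x$ at overlap $\gamma+\eta$. By (5),

$$\Pi(\gamma+\eta)=\sum_{\tau,x}w_\tau(x)\,\mathrm En_{\tau,x}(X)=\sum_{\tau,x}w_\tau(x)\,\mathrm En_{\tau,x}(S).\tag{8}$$

We now build a local rule that earns the right side of (8) from an observation of $S$ with overlap $\gamma$.

Consider two independent bits that equal $1$ with probabilities $\eta$ and $1-\gamma-\eta$. Both are $0$ with probability $(1-\eta)(\gamma+\eta)\ge\gamma$. Each node can therefore generate such a pair from its own label and private coins, in such a way that both bits are $0$ whenever its label is ambiguous.

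Take as seeds the high nodes whose first bit is $1$. Form a second observation $Y'$ by keeping all side signals and only those labels whose second bit is $1$. The seeds have the law used in Appendix C.1. Moreover, $Y'$ is an observation of $S$ with overlap $\gamma+\eta$, independent of the seeds.

Build the layout from these seeds, and apply the maps $g_\tau$ to $Y'$. The expected profit on $S$ is the right side of (8).

It remains to check that this is a local rule. Forming $U$ looks a distance $2\rho$ in $G_D$. Each of the $I$ rounds, and the final decision, looks a further distance $O(L)$. So the decision at $v$ depends only on the flags, observation and coins within some constant radius $R\ge2\rho$.

The procedure does not use node names. The probability of selecting an ambiguous node is therefore a function of its context. A selected ambiguous node lies within $G_D$-distance $2\rho$ of a seed, so its context is active. Now (2) gives (7).

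### C.5 The repair reveals little

Define $\Pi_J(z)$ in the same way as $\Pi(z)$, but for procedures that also see $J$. Both functions are nonincreasing in $z$.

**Lemma C.2.** $\Pi_J(\gamma+2\eta)\le\Pi(\gamma+\eta)+2k\sqrt{\kappa/\eta}$.

*Proof.* Let $X_v$ be the indicator of $v\in X$. Let $Y^z_{-v}$ be $Y^z$ with the label of $v$ withheld. Put $F(z)=H(J\mid\Omega,Y^z)$, so that $0\le F\le\kappa k$.

If each node is given its own overlap, this entropy is multilinear in the overlaps. Differentiating gives
$$F'(z)=\sum_v\big[H(J\mid\Omega,Y^z_{-v})-H(J\mid\Omega,Y^z_{-v},X_v)\big]=\sum_v\mathrm I(J;X_v\mid\Omega,Y^z_{-v}).$$
By the mean value theorem, some $z\in[\gamma+\eta,\gamma+2\eta]$ has $F'(z)\le\kappa k/\eta$.

For this $z$, let $p_v=\mathrm E[X_v\mid\Omega,Y^z_{-v}]$ and $p'_v=\mathrm E[X_v\mid\Omega,Y^z_{-v},J]$. The $v$-th mutual information equals $\mathrm E\,\mathrm{KL}(p'_v\|p_v)$, where KL is the divergence between Bernoulli laws. Its second derivative in the first argument $p$ is $1/(p(1-p))\ge1/p$. Taylor's theorem then gives
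$$(p'_v-p_v)^2\le2(p_v+p'_v)\,\mathrm{KL}(p'_v\|p_v).$$
Since $\sum_v\mathrm E(p_v+p'_v)=2\,\mathrm E|X|\le2k$, the Cauchy–Schwarz inequality yields
$$\sum_v\mathrm E|p'_v-p_v|\le\sqrt{4k\cdot\kappa k/\eta}.$$

Only ambiguous nodes contribute to the difference in profit, so
$$\Pi_J(z)-\Pi(z)=z\sum_v\mathrm E\big[(p'_v-t)_+-(p_v-t)_+\big]\le2k\sqrt{\kappa/\eta}.$$
Monotonicity in $z$ completes the proof. □

### C.6 Completing the proof

Let $\mathcal A$ be a detector with budget $m$. Suppose that at overlap $\gamma+\varepsilon=\gamma+2\eta$, it finds at least $M\le k$ members of every twin in expectation.

Given $Y^{\gamma+2\eta}$ and $J$, redraw the observation at the nodes listed in $J$ according to their status in $S'$. Run $\mathcal A$ on the result, and call its output $\hat S$. For each value of $(\Omega,X)$ in $\mathcal G$, the input is a correctly distributed observation of $S'$. By (6),
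$$\mathrm E|\hat S\cap X|\ge M-\zeta k-4\sigma k.$$

On the other hand, $|\hat S|\le m$. By Lemma C.2 and (7),
$$\mathrm E|\hat S\cap X|\le tm+\Pi_J(\gamma+2\eta)\le tm+\Psi(t)+2k\sqrt{\kappa/\eta}.$$

None of the constants depends on $t$. Minimizing over $t$ and using (3) gives $M\le\Phi(m)+\varepsilon k/2$. This proves Proposition 3.4. □

## D Proof of Corollary 3.2

We use two published results.

- (Finner, 1992.) Let $f_1,\dots,f_\ell$ be nonnegative functions of independent variables, where each variable affects at most two of the functions. Then $\mathrm E\prod_if_i\le\prod_i(\mathrm Ef_i^2)^{1/2}$.
- (Lipton and Tarjan, 1980.) From a planar graph with $\ell$ nodes one can remove $O(\ell/\sqrt L)$ nodes so that every remaining component has at most $L$ nodes. The implied constant is absolute.

Bounded-degree graphs are homogeneous, so the second result and Theorem 3.1 give part 3. For the other parts we prove a common lemma.

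**Lemma D.1.** *Let $G$ consist of a planar graph $G_0$ and further edges $uv$, present independently with probabilities $p_{uv}$. Suppose all expected degrees are at most $d$, where $d\ge1$. Put $\omega(\ell)=\max_v\max_{|U|\le\ell}\sum_{u\in U}p_{uv}$, with $p_{uv}=0$ on the edges of $G_0$.*

1. *There is $C=C(d)$ such that $G$ is $(C,\ln n)$-homogeneous with probability $1-O(1/n)$.*
2. *For every $\beta'>0$ there are $\omega_0>0$ and $L$, depending only on $d$ and $\beta'$, such that the following holds with probability $1-O(1/n)$. Every connected $U$ with $|U|\ge\ln n$ and $\omega(|U|)\le\omega_0$ induces a $(\beta'|U|,L)$-splittable graph.*

*Proof.* Let $T$ range over rooted trees on $\ell$ nodes of $V$, and let $j_v$ be the number of children of $v$ in $T$. Then

$$\sum_T\Pr[T\subseteq G]\prod_{v\in T}j_v!\le n(4d)^\ell.\tag{9}$$

Indeed, the left side is the expected number of subtrees with ordered children. There are at most $4^\ell$ unlabelled ordered trees on $\ell$ nodes, and each has at most $nd^{\ell-1}$ embeddings in expectation.

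*Part 1.* Condition on $T\subseteq G$. For $v\in T$, let $x_v$ count the edges of $G$ at $v$ that are not in $T$. This is a sum of independent indicators with mean at most $d$, so $\Pr[x_v=j]\le d^j/j!$. Hence
$$\mathrm E\sqrt{x_v!}\le K:=\sum_{j\ge0}d^j/\sqrt{j!}<\infty.$$
Finner's inequality gives $\mathrm E\prod_{v\in T}(x_v!)^{1/4}\le K^\ell$.

By (9) and Markov's inequality, every subtree of $G$ with $\ell\ge\ln n$ nodes satisfies
$$\prod_{v\in T}j_v!\,(x_v!)^{1/4}\le(4e^2dK)^\ell,$$
except with probability $\sum_{\ell\ge\ln n}ne^{-2\ell}=O(1/n)$.

Since $\deg(v)\le1+j_v+x_v$, the quantity $\deg(v)\ln(e\deg(v))$ is at most an absolute constant times $1+\ln j_v!+\ln x_v!$. Applying the last display to a spanning tree of $G[U]$ proves part 1.

*Part 2.* Condition on $T\subseteq G$, where $\omega(\ell)\le\omega_0$. Consider the random edges that join two nodes of $T$ but are not in $T$. Their number has mean at most $\omega_0\ell$. By the Chernoff bound, it exceeds $\beta'\ell/3$ with probability at most
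$$(3e\omega_0/\beta')^{\beta'\ell/3}\le(4e^2d)^{-\ell},$$
provided $\omega_0$ is small. By (9), with probability $1-O(1/n)$ this happens for no such subtree with $\ell\ge\ln n$.

Now take $U$ as in the statement, with $|U|=\ell$. Extend a maximal forest of $G_0[U]$ to a spanning tree of $G[U]$, and delete edges in three stages.

- Delete the random edges outside this tree. There are at most $\beta'\ell/3$. What remains consists of the components of $G_0[U]$ joined by bridges, so it is planar.
- Delete the edges at nodes of degree above $x$. By part 1 there are at most $C\ell/\ln(ex)$, which is at most $\beta'\ell/3$ for a large constant $x$.
- Delete the edges at the nodes supplied by the Lipton–Tarjan theorem. There are $O(x\ell/\sqrt L)$, which is at most $\beta'\ell/3$ for a large constant $L$. □

To finish, take $C$ from part 1 and $\rho,\beta$ from Theorem 3.1. Apply part 2 with $\beta'=\beta/\Lambda$ to $U=N_{2\rho}(S)$, which has at most $\Lambda k$ nodes. It remains to check that $\omega(\Lambda k)\le\omega_0$.

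In $G(n,d/n)$ we have $\omega(\ell)\le d\ell/n$. In a small world, at most $4j$ nodes lie at grid distance $j$ from a given node, so
$$\omega(\ell)\le q^{-1}\Big(\sum_{j\le\sqrt\ell}4j^{1-s}+\ell^{1-s/2}\Big).$$
This is $O((\ell/n)^{1-s/2})$ for $s<2$, and $O((1+\ln\ell)/\ln n)$ for $s=2$. In each case $\omega(\Lambda k)\le\omega_0$ throughout the stated range, once $\theta$ is small and $n$ is large. □

## E Proof of Proposition 3.5

Use the constants of Appendix C. Consider the following local rule. It selects all high nodes. It also selects each ambiguous node that is joined to a high node by a path in $G_D$ of length at most $\rho$ whose interior nodes are ambiguous.

A member is selected if it has no hub within distance $\rho$ and some high node is within distance $\rho$ of it in $G[S]$. By Lemma C.1 and (3), the rule misses in expectation at most
$$(\sigma^2+\gamma^\rho)k\le2\sigma^2k\le\varepsilon k/2$$
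members.

For a non-member $v$, let $\mathcal E_v$ be the event that some path joins $v$ to $S$ with all interior nodes ambiguous non-members. This event is independent of the label of $v$. Let $F$ consist of $S$ and all ambiguous non-members $v$ for which $\mathcal E_v$ holds.

The set $F$ is connected and contains the rule's output. When $\mathcal E_v$ holds, $v$ has a neighbor in $F$. So by homogeneity,
$$\mathrm E|F|-k=\gamma\sum_{v\notin S}\Pr[\mathcal E_v]\le\gamma\,\mathrm E\sum_{u\in F}\deg(u)\le C\gamma\,\mathrm E|F|.$$

The expected output size is therefore at most $k/(1-C\gamma)\le m$. By (2), $\Phi(m)\ge k-\varepsilon k/2$. Proposition 3.3 completes the proof. □

## F Proof of Proposition 3.6

Goldreich and Wigderson (2022) construct, for some constants $\Delta$ and $c_0>0$, arbitrarily large connected graphs $F$ of maximum degree at most $\Delta$ such that every permutation $\pi$ of $V(F)$ satisfies
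$$|E(F)\triangle\pi(E(F))|\ge c_0\,|\{v:\pi(v)\ne v\}|.$$

Let $F$ have $n_0$ nodes, and form $G$ by attaching one pendant node to each. Let $S$ consist of $V(F)$ and any $\lfloor n_0/2\rfloor$ pendants.

Let $S'$ be an $\varepsilon$-twin of $S$, witnessed by a set $T$ and an isomorphism $\psi$. The map $\psi$ preserves the degrees of nodes in $T$, so it sends $T\cap V(F)$ into $V(F)$. Extend this restriction to a permutation of $V(F)$. The permutation sends all but $\Delta\varepsilon k$ edges of $F$ to edges, so it moves at most $2\Delta\varepsilon k/c_0$ nodes.

If a node of $T\cap V(F)$ is fixed and its pendant lies in $T$, then the pendant is fixed too. Hence $|S'\setminus S|=|S\setminus S'|\le C'\varepsilon k$ for a constant $C'$. The detector that always outputs $S$ shows that the right side of (1) is at most $(C'+1)\varepsilon k$.

Now fix any detector with budget $k$, and choose the pendants of $S$ uniformly at random. Let $x$ and $y$ count the ambiguous pendants inside and outside $S$. Both are determined by the observation.

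The posterior probability of membership is $1$ on $k-x$ nodes, $x/(x+y)$ on the ambiguous pendants, and $0$ elsewhere. The conditional expected miss is therefore at least $xy/(x+y)$. At $\gamma=1/2$, both $x$ and $y$ are $(1+o(1))k/6$ with high probability. So for large $k$, the detector misses at least $k/13$ members of some $S$ in expectation. This contradicts (1) when $(C'+1)\varepsilon<1/13$. □

## G Proof of Proposition 4.1

Appendix C applies unchanged to real side signals, except that the local rule in Appendix C.4 must now work from rounded signals.

Take an increasing sequence of finite partitions that generates the Borel sets of $\mathbb R$, and put $\nu=(P_0+P_1)/2$. Given the cell containing a signal, draw a substitute signal from $\nu$ conditioned on that cell.

Under $P_i$, the substitute has $\nu$-density $\mathrm E_\nu[dP_i/d\nu\mid\text{partition}]$. By martingale convergence, this tends to $dP_i/d\nu$ in $L^1(\nu)$. Choose a partition for which the law of the substitute is within total variation distance $\chi=\varepsilon/(4L\Lambda)$ of $P_i$, for both $i=0$ and $i=1$.

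Let the local rule feed the substitutes to the maps $g_\tau$. On a piece $P$, the law of the input changes by at most $L\chi$ in total variation, and the profit ranges over an interval of length at most $|P|$. The total expected profit therefore changes by at most $L\chi\Lambda k=\varepsilon k/4$.

Thus (7) and Proposition 3.4 hold with an additional error of $\varepsilon k/4$, where $\Psi$ and $\Phi$ are defined from the rounded signals. Proposition 3.3 applies to the rounded signals. Taking $k_0$ so large that its error term is at most $\varepsilon k/4$ gives (1). □
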